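# From Brown to Zeno: Best Response Paths, Ordinals, and ESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a symmetric two person game with an interior ESS, every solution of the best response dynamics arrives at the ESS in finite time, along a well-ordered sequence of line segments. We prove that for $n\ge5$ strategies the number of these segments is at most the ordinal $\omega^{n-3}$, and that it equals $\omega^{n-3}$ on a nonempty open set of games and initial states. We also construct a game with an interior ESS in which it is undecidable, given a rational initial state, whether a certain strategy becomes a best reply before the arrival.

## 1 Introduction

Brown's (1951) fictitious play, and its population version due to Gilboa and Matsui (1991), can seemingly be integrated with a ruler. The state moves straight towards a best reply until another strategy catches up, and then it turns. Games with an interior evolutionarily stable strategy (ESS) look like the simplest case. By Hofbauer (1995, 2000), their solutions are unique, piecewise linear, and reach the ESS in finite time.

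How many pieces does such a path have? In a rock–scissors–paper game it can spiral into the equilibrium through an infinite sequence of shrinking segments, see Gaunersdorfer and Hofbauer (1995). With more strategies, a spiral can end at a state which is not an equilibrium. The path then goes on, and may enter further spirals, whose end points may accumulate in turn. So pieces have to be counted by ordinals: $\omega$ for a spiral, $\omega^2$ for a spiral of spirals, and so on.

We show that for $n\ge5$ strategies the largest possible number of pieces is exactly $\omega^{n-3}$. Each further strategy allows one further level of nesting, and the nesting survives small changes of the payoffs and of the initial state. We also show that a path can carry out an unbounded computation in the finite time before its arrival. Both results limit how far the finite time statement of Hofbauer (2000, Theorem 4.1) can be improved.

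Later work extended the stability of ESS to other dynamics and to nonlinear payoffs, see Hofbauer and Sandholm (2009) and Sandholm (2010). Complicated switching patterns in other classes of games were studied by Sparrow, van Strien and Harris (2008) and by Biggar and Papadimitriou (2026). We know of no earlier example of iterated accumulation of turning points in a game with an interior ESS. The closest result comes from optimal control. Boarotto and Sigalotti (2019) bound the order of accumulation of switching times by $(n-1)^2$ for generic single input control-affine systems in dimension $n$, and leave the sharp order for those systems open.

Section 2 describes the paths. The upper bound is proved in section 3, and section 4, the main part, shows that it is attained. Section 5 deals with undecidability.

## 2 Best response paths

Let $A=(a_{ij})$ be an $n\times n$ payoff matrix, $\Delta$ the simplex of mixed strategies with corners $e_i$, and $\mathbf 1=(1,\dots,1)$. The best response dynamics is

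$$\dot x\in BR(x)-x,\qquad BR(x)=\operatorname{Argmax}_{b\in\Delta}\,b\cdot Ax. \tag{1}$$

Solutions are Lipschitz functions which satisfy (1) almost everywhere. We call the game *negative definite* if

$$\xi\cdot A\xi<0\quad\text{for all }\xi\ne0\text{ with }\textstyle\sum_i\xi_i=0. \tag{2}$$

Such a game has a unique Nash equilibrium $p$, see Hofbauer and Sigmund (1998). By uniqueness and compactness, $p$ depends continuously on $A$. The game restricted to a set $S$ of strategies is again negative definite, and we denote its equilibrium by $p^S$.

By (2), $A$ maps the vectors with sum zero bijectively onto $\mathbb R^n/\mathbb R\mathbf 1$. Hence the vectors $\zeta$ with $A\zeta\in\mathbb R\mathbf 1$ form a line, spanned by a vector $q$ with $\sum q_i=1$. We call $q$ the *equalizer*. It may have negative entries. A game has an interior ESS if and only if it is negative definite and $q>0$, and then the ESS is $p=q$.

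### 2.1 Regrets

Put $s=e^t-1$ and $y=e^tx$. Then (1) says that $b=dy/ds$ is a best reply to $x$. The vector of *regrets* $r_i=\max_l(Ay)_l-(Ay)_i$ lies in

$$\Omega_n=\{r\in\mathbb R^n:\ \min_i r_i=0\}.$$

Since $r_i'=0$ almost everywhere on $\{r_i=0\}$, we have

$$r'=(b\cdot Ab)\mathbf 1-Ab,\qquad r\ge0,\qquad b\in\Delta,\qquad b\cdot r=0 \tag{3}$$

for almost all $s$. We call the solutions of (3) *paths*, and write $S(s)=\{i:r_i(s)=0\}$ for the set of pure best replies.

We allow any $r(0)\in\Omega_n$. In terms of $\pi(s)=-r(0)+A\int_0^sb$, the system (3) reads $\pi'\in A\operatorname{Argmax}_{b\in\Delta}b\cdot\pi$, with $r=(\max_i\pi_i)\mathbf 1-\pi$. The right hand side is bounded and upper semicontinuous with compact convex values, so paths exist for all $s\ge0$ (Aubin and Cellina 1984). The system is homogeneous: if $r(s)$ is a path and $\lambda>0$, then so is $\lambda r(s/\lambda)$.

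**Lemma 2.1** *Let $A$ be negative definite and $S=S(s_0)$. If $S(s)\subseteq S$ on $[s_0,s_1]$, then $b=p^S$ almost everywhere on this interval. Consequently paths are unique, and depend continuously on $A$ and $r(0)$, uniformly on bounded time intervals.*

*Proof.* Let $s_0=0$, $z=\int_0^sb$, $\bar b=z/s$ and $m=\int_0^sb\cdot Ab$. Then $r_i=m-(Az)_i$ for $i\in S$. The function $\bar b\cdot r=m-z\cdot Az/s$ is nonnegative and tends to $0$ as $s\to0$. Its derivative is $(b-\bar b)\cdot A(b-\bar b)\le0$, so it vanishes identically. This means that $\bar b$ is an equilibrium of the restricted game, and hence $z=sp^S$.

The hypothesis holds on some interval to the right of any $s_0$, which gives uniqueness. For the last assertion, note that the functions $z$ are uniformly Lipschitz, and that the condition "$z_i$ is constant on intervals where $r_i>0$" passes to uniform limits. So limits of paths are paths, and continuity follows from uniqueness. $\square$

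Uniqueness and the construction of piecewise linear solutions are due to Hofbauer (1995), as reported in Hofbauer (2000). We have included a proof, based on his Lyapunov function, because the first of these papers is unpublished.

### 2.2 Counting pieces

For a negative definite game and $r(0)=d\neq0$, let $T=T(A,d)\le\infty$ be the first time at which $r=0$.

Suppose there is an interior ESS $p$. Then $r=0$ means $x=p$, and every sufficiently small $d\in\Omega_n$ is the regret vector of an interior state. As long as $r\neq0$, the vector $b$ lies on the boundary of $\Delta$. So $(p\cdot r)'=(b-p)\cdot A(b-p)$ is negative and bounded away from zero, and we recover Hofbauer's result that $T<\infty$.

We call $s>0$ a *turning time* if $b$ is not almost everywhere constant on any neighbourhood of $s$. Let $\Sigma_0$ be the set of turning times, and $\Sigma_{k+1}$ the set of accumulation points of $\Sigma_k$. If $T$ is finite, it is a turning time, because a nonnegative affine function cannot have its first zero inside an interval.

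The set $\{0\}\cup\Sigma_0$ is closed, and by Lemma 2.1 turning times never accumulate from the right. So this set is well ordered, and we enumerate it as

$$0=s_0<s_1<\dots<s_\omega<s_{\omega+1}<\cdots .$$

At a limit ordinal, $s_\alpha$ is the supremum of its predecessors. Therefore $s_\alpha\in\Sigma_k$ if and only if $\alpha$ is a nonzero multiple of $\omega^k$. Between $s_\alpha$ and $s_{\alpha+1}$ the state moves straight towards a fixed best reply. The *number of pieces* of the path is the ordinal $\nu$ with $s_\nu=T$.

## 3 The upper bound

**Theorem 3.1** *In a game with $n\ge5$ strategies and an interior ESS, every solution of (1) reaches the ESS after at most $\omega^{n-3}$ pieces.*

*Proof.* Let $s\in\Sigma_0$, and choose an interval $I$ around $s$ on which $S(\cdot)\subseteq S(s)$. Then

$$S(s')\subsetneq S(s)\quad\text{for all }s'\in I\text{ with }s'<s. \tag{4}$$

Indeed, in case of equality, Lemma 2.1 applied at $s'$ would make $b$ constant near $s$. By induction, $|S(s)|\ge k+2$ for $s\in\Sigma_k$. We now gain one more strategy at $k=2$.

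Consider first a time $s'\in\Sigma_1$ with $|S(s')|=3$. Shortly before $s'$ there is an infinite sequence of consecutive pieces. By (4) there are two best replies at each of their end points. Inside a piece, $r$ is affine and nonnegative, so the set of best replies is constant there, and by (4) it is a singleton.

If a piece with best reply $i$ is followed by one with best reply $l$, then $r_l$ falls during the first and $r_i$ rises during the second. Thus $a_{li}>a_{ii}$ and $a_{ll}>a_{il}$, that is, $l$ strictly dominates $i$ in the game restricted to $\{i,l\}$. In particular the reverse switch never occurs. So the three strategies follow each other cyclically, and the game restricted to $S(s')$ has no equilibrium on its boundary. By Lemma 2.1, all three remain best replies on the piece which starts at $s'$. By (4) there are at least four best replies at the turning time which ends this piece.

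Now suppose $s\in\Sigma_2$ and $|S(s)|=4$. Take $s'\in\Sigma_1\cap I$ with $s'<s$. Then $|S(s')|=3$. The next turning time after $s'$ precedes $s$ and has four best replies, contrary to (4).

Hence $|S(s)|\ge5$ on $\Sigma_2$, and by (4), $|S(s)|\ge k+3$ on $\Sigma_k$ for all $k\ge2$. So $r=0$ at every time in $\Sigma_{n-3}$. A path with more than $\omega^{n-3}$ pieces would have such a time before $T$, which is impossible. $\square$

The same argument gives the bounds $\omega$ for $n=3$ and $\omega+1$ for $n=4$.

In a partnership game ($A=A^T$) with an interior ESS, a path has fewer than $2^n$ pieces. For then $p^S$ is the unique maximizer of the mean payoff on the face $S$. So $b\cdot Ab$ increases strictly from each piece to the next, and $b$ takes its values among the points $p^S$.

## 4 Spirals within spirals

**Theorem 4.1** *For each $n\ge5$ there is a nonempty open set of pairs $(A,x)\in\mathbb R^{n\times n}\times\Delta$ such that $A$ has an interior ESS and the solution of (1) starting at $x$ reaches it after exactly $\omega^{n-3}$ pieces.*

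We add one strategy at a time. Suppose that in the game built so far a complicated path leads to $r=0$, but some strategy is strictly inferior at the equilibrium. Then the path leaves $r=0$ again. The new strategy enters at this stage and sends the old regrets back to the beginning of the complicated path, on a smaller scale. So that path is repeated infinitely often.

The difficulty is to keep this step repeatable. The enlarged game must again have an inferior strategy, and a complicated path which begins with that strategy. Yet at the last step its equilibrium must be interior. We therefore carry along one such path for *every* strategy (section 4.1), and keep the equalizer just outside the simplex until the end (section 4.2).

### 4.1 Templates

Let $\mathcal N_k$ be the set of negative definite $k\times k$ games with zero diagonal, $k\ge3$. For $A\in\mathcal N_k$ with equilibrium $p$, put

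$$g=(p\cdot Ap)\mathbf 1-Ap .$$

Then $g\ge0$, $g\cdot p=0$, and $g$ is continuous in $A$.

We call $d\in\Omega_k\setminus\{0\}$ *extremal* for $A$ if, on some neighbourhood of $(A,d)$ in $\mathcal N_k\times\Omega_k$, the time $T$ is finite and continuous, and belongs to the set $\Sigma_{k-3}$ of the respective path. Positive multiples of an extremal vector are extremal. If the path from $d$ passes through an extremal vector before time $T$, then $d$ is extremal, by continuous dependence.

An *$\varepsilon$-target* for strategy $j$ is an extremal vector $d$ with

$$T(A,d)\le\varepsilon,\qquad d_j=0,\qquad d_i>0\ \text{ and }\ d_i+a_{ij}>0\ \text{ for all }i\ne j .$$

Thus the path from $d+Ae_j$ uses $j$ for one unit of time, arrives at $d$, and does all its turning in the short time that remains.

A *template* is a matrix $A^*\in\mathcal N_k$ with nonnegative entries and the following property: for each $\varepsilon>0$, some $A\in\mathcal N_k$ within distance $\varepsilon$ of $A^*$ has an $\varepsilon$-target for each of its strategies.

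An *extension* of $A\in\mathcal N_k$ is a matrix

$$B=\begin{pmatrix}A&Lg\\ w^T&0\end{pmatrix}\in\mathcal N_{k+1}\quad\text{with } L>0,\ \ w\ge0,\ \text{ and }\ w_j=0<g_j\text{ for some }j. \tag{5}$$

**Lemma 4.2** *Every extension of a template is a template.*

*Proof.* Let $B^*$ be an extension of the template $A^*$, with data $L,w,j$. Its entries are nonnegative. If $p^*$ is the equilibrium of $A^*$, then (2) for $B^*$ and $\xi=(-p^*,1)$ gives

$$\gamma^*=w\cdot p^*-p^*\cdot A^*p^*>0 .$$

Let $\delta>0$ be small. Choose $A$ within $\delta^2$ of $A^*$ with $\delta^2$-targets $d^1,\dots,d^k$, and let $p,g$ belong to $A$. Since regrets move with bounded speed, $d^i=O(\delta^2)$. Put

$$c=d^j+Ae_j,\qquad B=\begin{pmatrix}A&Lg-\delta c\\ (w-\delta e_j)^T&0\end{pmatrix},\qquad \gamma=(w-\delta e_j)\cdot p-p\cdot Ap .$$

Here $c_j=0$, and all other entries of $c$ are positive. As $\delta\to0$ we have $B\to B^*$ and $\gamma\to\gamma^*$. So for small $\delta$ we have $B\in\mathcal N_{k+1}$, $\gamma>0$ and $g_j>0$.

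The following three segments satisfy (3) for the game $B$. By uniqueness they form the beginning of the path from $(0,\gamma L)$.

| best reply $b$ | duration | from | to |
|---|---|---|---|
| $(p,0)$ | $L$ | $(0,\gamma L)$ | $(Lg,0)$ |
| $e_{k+1}$ | $1$ | $(Lg,0)$ | $(\delta c,0)$ |
| $e_j$ | $\delta$ | $(\delta c,0)$ | $(\delta d^j,\delta^2)$ |

Let $C$ bound the speeds $|r_i'|$ in all games near $B^*$. Call a vector $(d,\lambda)$ *safe* if $d$ is extremal for $A$ and $\lambda>C\,T(A,d)$. On the path from a safe vector, the last regret stays positive beyond time $T(A,d)$, and meanwhile the other regrets follow the path of $A$. So the path meets the ray

$$\ell=\{(0,\lambda):\lambda>0\}$$

at a time in $\Sigma_{k-3}$, without passing through $0$. By the definition of an extremal vector, the same holds for all nearby games and initial vectors. The time and place of this meeting vary continuously.

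The vector $(\delta d^j,\delta^2)$ is safe, since $T(A,\delta d^j)\le\delta^3$. So the path from $(0,\gamma L)$ returns to $\ell$ at a time $\tau\le L+2$ which lies in $\Sigma_{k-3}$. It arrives at $\rho\,(0,\gamma L)$, where $0<\rho\le2\delta^2/(\gamma L)<1/2$. By continuous dependence, such a return also occurs for all games near $B$, with $\tau$ and $\rho$ continuous in the game.

By homogeneity this loop is repeated infinitely often, each time shrunk by the factor $\rho$. The path from $(0,\lambda)$ therefore reaches $0$ at time

$$\frac{\lambda\,\tau}{\gamma L\,(1-\rho)} .$$

This time is continuous in $\lambda$ and in the game. It is a limit of return times, and so it belongs to $\Sigma_{k-2}$. Hence every safe vector $(d,\lambda)$ is extremal for $B$, and $T(B,(d,\lambda))=O(\lambda)$ uniformly in $\delta$.

It remains to find targets. For $i\le k$, the vector $(d^i,2\delta)$ is safe. Since the entries in the last row of $B$ are at least $-\delta$, it is an $O(\delta)$-target for $i$. For the new strategy take

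$$d=2\,\big(\delta Lg+(1-\delta)\delta c,\ 0\big).$$

The point $d/2$ lies on the second segment of the table, a time $\delta$ before its end. So $d$ is extremal and $T(B,d)=O(\delta)$. Because $g_j>0$ and $c_i>0$ for $i\neq j$, the first $k$ entries of $d$ are positive, and so are those of

$$d+Be_{k+1}=\big((1+2\delta)Lg+(1-2\delta)\delta c,\ 0\big).$$

Thus $d$ is an $O(\delta)$-target for $k+1$. As $\delta$ is arbitrarily small, $B^*$ is a template. $\square$

### 4.2 Placing the equilibrium

We use two conditions on the equilibrium $p$ and the equalizer $q$ of a game:

(a) $q\notin\Delta$, and $q_i<0$ whenever $p_i=0$;

(b) on the support of $p$, the vector $q$ is not a multiple of $p$.

**Lemma 4.3** *Let $A\in\mathcal N_k$ satisfy (a) and (b). Then $A$ has an extension with an interior ESS, and also an extension which satisfies (a) and (b).*

*Proof.* For $\theta>0$ let $x=(1+\theta)p-\theta q$. Then

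$$Ax=v\mathbf 1-(1+\theta)g \tag{6}$$

for some number $v$, and

$$\bar g:=g\cdot x=-\theta\,(p-q)\cdot A(p-q)>0 .$$

By (a), $x$ lies in the interior of $\Delta$ for small $\theta$. It reaches the boundary at some $\theta_0>0$. Let $Z$ be the set of coordinates of $x$ which vanish at $\theta_0$. By (a), $Z$ is contained in the support of $p$, and by (b) it is a proper subset. So at $\theta_0$ the point $x$ gives positive weight to a strategy with $g_i=0$. Hence

$$0<\bar g<\max_ig_i$$

for all $\theta$ up to and slightly beyond $\theta_0$.

For these $\theta$ define

$$N_i=-(e_i-x)\cdot A(e_i-x)=(Ax)_i+(A^Tx)_i-x\cdot Ax\ \ge0,$$

$$\frac1L=\max_i\frac{g_i-\bar g}{N_i+(1+\theta)\bar g},\qquad w_i=N_i+(1+\theta)\bar g-L(g_i-\bar g).$$

Then $L>0$ and $w\ge0$, and both are continuous in $\theta$. At an index $j$ where the maximum is attained, $w_j=0<g_j$. Let $B$ be the matrix in (5).

We have $w_i+Lg_i=N_i+h$ with $h=(1+\theta+L)\bar g>0$. For a nonzero vector $\xi=(\eta,u)$ with $\sum\eta_i=-u$, this gives

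$$\xi\cdot B\xi=\eta\cdot A\eta+u\sum_i\eta_i(N_i+h)=(\eta+ux)\cdot A(\eta+ux)-hu^2<0 .$$

So $B$ is an extension of $A$. Since $\sum x_iN_i=x\cdot Ax$, equation (6) gives $w\cdot x=x\cdot Ax+(1+\theta)\bar g=v$. Using (6) once more,

$$B\begin{pmatrix}x\\(1+\theta)/L\end{pmatrix}=v\mathbf 1 .$$

The equalizer $q'$ of $B$ is therefore a positive multiple of $(x,(1+\theta)/L)$. For $\theta<\theta_0$ it is positive, which proves the first assertion.

At $\theta=\theta_0$, the equalizer $q'$ lies in the simplex, and so it coincides with the equilibrium $p'$ of $B$. Take $\theta$ slightly larger. Then $q'$ is negative on $Z$, and by continuity $p'$ is positive outside $Z$. Thus $B$ satisfies (a).

To obtain (b), choose $i$ with $p'_i=0$. Such an index exists because $p'\ne q'$. It lies in $Z$, so $q'_i<0$. Also $i\ne j$, because $p_j=0$ and hence $j\notin Z$. Increase $w_i$ slightly. The new matrix is still an extension, it still has the equilibrium $p'$, and it still satisfies (a). Its equalizer $q''$ differs from $q'$, since $q'_i\neq0$.

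In both games, the first $k$ strategies earn equal payoffs against $(\eta,u)$ if and only if $\eta-uLp\in\mathbb Rq$. These vectors form a plane. It is spanned by $q'$ and $q''$, and it contains $(q,0)$. If both games violated (b), then $(q,0)$ would be a multiple of $p'$ on the support of $p'$. But this support contains $j$, where $q_j<0$, and also $k+1$, where $(q,0)$ vanishes. So one of the two games satisfies (b). $\square$

### 4.3 Proof of Theorem 4.1

We start from

$$A^*=\begin{pmatrix}0&4&1\\4&0&2\\1&2&0\end{pmatrix}.$$

On vectors with sum zero, $\xi\cdot A^*\xi=-2(\xi_1^2-\xi_1\xi_2+2\xi_2^2)$, so $A^*\in\mathcal N_3$. Its equilibrium is $p=(\frac12,\frac12,0)$ and its equalizer is $q=\frac17(6,5,-4)$. So (a) and (b) hold.

We check that $A^*$ is a template. Given $j$, choose $i\neq j$ such that $3\in\{i,j\}$, and let $l$ be the remaining strategy. Take $d_j=0$, $d_l=1$, and $d_i>0$ small. The path from $d$ uses $e_j$ until $r_i=0$, and then the mixed equilibrium $\frac12(e_i+e_j)$ of the game restricted to $\{i,j\}$. Since

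$$A^*\tfrac{e_1+e_3}2=(\tfrac12,3,\tfrac12),\qquad A^*\tfrac{e_2+e_3}2=(\tfrac52,1,1),$$

the regret $r_l$ then falls to zero at a constant rate. This description persists under small changes of the game and of $d$. So $d$ is extremal, and its small multiples are $\varepsilon$-targets for $j$.

Now apply Lemma 4.3 repeatedly: $n-4$ times to preserve (a) and (b), and once more to obtain an interior ESS. By Lemma 4.2 the result is a template with $n$ strategies. Having an interior ESS is an open condition, so some nearby game has an interior ESS and an extremal vector. A small multiple of this vector is the regret vector of an interior state.

For all nearby states and all nearby games with zero diagonal, $T\in\Sigma_{n-3}$. So the number of pieces is at least $\omega^{n-3}$, and by Theorem 3.1 it is equal to it. Finally, adding constants to the columns of a game changes neither (1) nor (2). This removes the restriction on the diagonal. $\square$

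Recursive enlargements of a game have been used before to slow down discrete fictitious play, see Daskalakis and Pan (2014) and Abernethy, Lazarsfeld and Wibisono (2026). Those constructions concern the rate of convergence over an infinite time.

## 5 Undecidability

**Theorem 5.1** *There is a game with rational payoffs and an interior ESS, and a pure strategy $*$ in it, such that no algorithm decides, for a given rational initial state, whether $*$ is a best reply at some time before the solution of (1) reaches the ESS.*

*Proof. Step 1: a recursion.* By Minsky (1967) there is a program with two counters for which halting from given counter values is undecidable. Its instructions increment a counter, decrement a positive counter, test a counter for zero, or halt.

Give each instruction an input $u=(u_0,u_1,u_2)$. It equals $(1,2^{-c_1},2^{-c_2})$ if the instruction is the current one and the counters are $c_1,c_2$, and it is zero otherwise. At each step we store a copy of every input. For a test of counter $l$ we also store $[u-2(u_0-u_l)\mathbf 1]_+$, where $[\cdot]_+$ is the positive part. This triple equals $u$ if the counter is zero, and vanishes otherwise. One more stored triple holds the initial data, and is set to zero after the first step.

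The inputs of the next step are linear functions of the stored numbers: one halves or doubles an entry, subtracts the two triples of a test, and sums over preceding instructions. We thus obtain a fixed rational $m\times m$ matrix $M$ and a sequence

$$\xi^{\nu+1}=[M\xi^\nu]_+\in[0,1]^m ,$$

where $\xi^0$ encodes the initial counters. Let coordinate 1 be the stored $u_0$ of the halting instruction. Then $\xi_1^\nu\in\{0,1\}$, and the value 1 occurs if and only if the program halts.

*Step 2: three layers of memory.* Consider vectors $\sigma\in\mathbb R^{6m+1}$ which consist of three layers $(\alpha^l,\beta^l)\in\mathbb R^m\times\mathbb R^m$, with $l$ taken mod 3, and a coordinate $\sigma_*$. Let $\mu=2^{-5}$, and define a matrix $R$ by

$$(R\sigma)_{\alpha^l}=\alpha^l+\kappa\beta^l-\frac\mu\kappa M\beta^{l-1},\qquad (R\sigma)_{\beta^l}=\beta^l-\kappa\alpha^l,\qquad (R\sigma)_*=\sigma_*-\frac1\kappa\sum_l\beta^l_1 .$$

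Let $v$ be the vector with $\alpha^l=\mathbf 1$, $\beta^l=2\kappa\mathbf 1$ and $\sigma_*=7$. The symmetric part of $R$ is $I+O(1/\kappa)$. Fix an integer $\kappa$ so large that $R$ is positive definite and $Rv>0$. Put $H=\kappa\|R\|_\infty$, and let $\Lambda$ be a large integer, at least so large that $\mu\Lambda Rv\ge H\mathbf 1$.

We use an auxiliary time $\tau\in[0,1)$, and put $\tau_i=1-2^{-i}$. Round $\nu$ has the *ticks* $\tau_{5\nu+i}$, $i=0,\dots,5$, and its *phase* $i$ runs from tick $i-1$ to tick $i$. In this round, layer $\nu$ is called *old* and layer $\nu+1$ is called *new*.

Let $h(\tau)\in\mathbb R^{6m+1}$ be linear between ticks, with $h(\tau_{5\nu})=\mu^\nu\Lambda Rv$. At ticks 1 to 4 of round $\nu$ all its entries equal $\mu^\nu H$, with these exceptions:

| tick | exceptional entries of $h$ |
|---|---|
| 1 | $0$ on the new $\alpha$ |
| 2 | $0$ on the new $\beta$ |
| 3 | $0$ on the old layer, and $h_*=\mu^\nu/2$ |
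| 4 | $0$ on the old layer |

Let $\varphi(\tau)\in\mathbb R^{6m+1}$ start at $0$ and be constant except in phase 4 of each round $\nu$, where its old layer increases linearly by $\mu^\nu(\mathbf 1,\kappa\mathbf 1)$. Neither $h$ nor $\varphi$ depends on $\xi^0$.

We now define $\sigma(\tau)$. At the start of round $\nu$ its old layer is $\mu^\nu(\xi^\nu,\kappa\xi^\nu)$, and all other entries are zero. It changes only as follows.

- In phase 1, the new $\alpha$ equals $[\mu^{\nu+1}M\xi^\nu-h_\alpha]_+$. It rises from $0$ to $\mu^{\nu+1}\xi^{\nu+1}$.
- In phase 2, the new $\beta$ equals $[\kappa\alpha-h_\beta]_+$. It rises from $0$ to $\kappa\alpha$.
- In phase 4, each entry of the old layer falls at the rate at which the same entry of $\varphi$ rises, until it reaches zero. This preserves $\beta=\kappa\alpha$ and erases the layer.

So the round ends in the position required for the next one. Put

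$$z=\sigma-\sigma(0)+\varphi,\qquad \rho=h+R\sigma .$$

Then $z$ is nondecreasing and bounded, and $z_*=0$. We claim that for every $i\ne*$ we have $\rho_i\ge0$, and that $z_i$ increases only where $\rho_i=0$.

Throughout round $\nu$ we have $|(R\sigma)_i|\le\mu^\nu H$. So only the phases next to an exceptional value of $h_i$ need checking.

- For the new $\alpha$ in phases 1 and 2, $\rho_\alpha=h_\alpha+\alpha+\kappa\beta-\mu^{\nu+1}M\xi^\nu\ge0$. An entry of $\rho_\alpha$ vanishes while the same entry of $\alpha$ rises.
- For the new $\beta$ in phases 2 and 3, $\rho_\beta=h_\beta+\beta-\kappa\alpha\ge0$, with the same property.
- For the old layer in phases 3 to 5, $\rho_\alpha=h_\alpha+(1+\kappa^2)\alpha$ and $\rho_\beta=h_\beta$. Here an entry of $z$ rises only in phase 4, after the corresponding entries of $\alpha$ and $\beta$ have reached zero.

This proves the claim. If the program never halts, then $\rho_*=h_*>0$ on $[0,1)$. If $\xi^\nu_1=1$, then $\rho_*<0$ at tick 3 of round $\nu$, so $\rho_*$ has a first zero at some $\tau<1$.

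*Step 3: the game.* The slope of $h-R\varphi$ on $(\tau_i,\tau_{i+1})$ depends only on $i$ mod 15. Let $U$ be the matrix whose 15 columns are these slopes. Define $y(\tau)\in\mathbb R^{15}$ by $y(0)=0$ and $y'=e_{i\bmod15}$ on $(\tau_i,\tau_{i+1})$. Then

$$\rho=\rho(0)+Uy+Rz .$$

We generate $y$ by a clock with 15 strategies. Let $D$ be the cyclic matrix with zero diagonal, $D_{i,i+1}=-a$, $D_{i+1,i}=1+a$, and all other entries $\frac12$, where $a=2^{12}/(2^{13}-1)$. Suppose the clock strategies are used in the order given by $y$. After a turn of length $\lambda$, the regret of a strategy rises by $a\lambda/2$. It then falls until its next turn, by

$$\lambda\Big(\tfrac12\sum_{i=2}^{13}2^{-i}+(1+a)2^{-14}\Big)=a\lambda/2 .$$

Define the initial regrets $\rho^0(0)$ by continuing this schedule to negative $i$. Then $\rho^0=\rho^0(0)-Dy$ is nonnegative and nonzero on $[0,1)$, and it vanishes in the coordinate in use.

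For a large integer $K$ consider the game

$$A=\begin{pmatrix}D&0\\-U&-KR\end{pmatrix}.$$

For a vector $(\eta,\zeta)$ with sum zero, the quadratic form of $A$ equals

$$-\tfrac12|\eta|^2+\tfrac12\Big(\sum_i\zeta_i\Big)^2-\zeta\cdot U\eta-K\,\zeta\cdot R\zeta .$$

So $A$ is negative definite if $K$ is large enough, given $\Lambda$.

The rows of $D$ sum to 7. Hence the equalizer is proportional to $(\mathbf 1,\hat z/K)$, where $\hat z=-R^{-1}(U\mathbf 1+7\cdot\mathbf 1)$. In each round, $\Lambda$ contributes $-2\Lambda Rv$ to the slope of $h$ in phase 1, and $\Lambda Rv$ in phase 5. Therefore $\hat z=3\Lambda v+O(1)$, which is positive for large $\Lambda$. Choosing first $\Lambda$ and then $K$, we obtain a rational game with an interior ESS. It does not depend on $\xi^0$.

Finally, $r=(\rho^0,\rho)$ satisfies $r=r(0)-A(y,z/K)$. In the time $s=\tau+\sum_iz_i/K$, the derivative $b$ of $(y,z/K)$ lies in $\Delta$, and $b\cdot r=0$. Then also $b\cdot Ab=-b\cdot r'=0$ almost everywhere. So $r$ is the path of $A$ from $r(0)$ for as long as $\rho_*\ge0$. It is nonzero for $\tau<1$, and tends to $0$ as $\tau\to1$.

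Thus $*$ becomes a best reply before time $T$ if and only if the program halts. From the initial counters, linear algebra yields a rational state whose regret vector is a positive multiple of $r(0)$. $\square$

The use of a cyclic clock to drive a counter machine follows Gamarnik and Katz (2010), who treat reflected paths in an orthant. Their reflection matrix is not positive definite. The new point here is definiteness: the layers are coupled only weakly, and the signal is restored by a large skew-symmetric term, which does not affect (2). Simulation of programs by piecewise linear recursions is standard, see Siegelmann and Sontag (1995). Computation in finite time by piecewise constant vector fields goes back to Asarin and Maler (1998). For the replicator dynamics in unrestricted matrix games, undecidability of reachability was shown by Andrade, Frongillo and Piliouras (2022).

## 6 Conclusion

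An interior ESS determines where a best response path ends, and guarantees that it gets there in finite time. It restricts the route much less. For partnership games the route is a finite polygon. In general, with $n\ge5$ strategies, it can have $\omega^{n-3}$ pieces and no more, and this extreme case cannot be removed by a genericity assumption. In the games of Theorem 4.1, constructing the solution one segment after another stalls at a state which is not an equilibrium, even after infinitely many steps. And by Theorem 5.1, no algorithm can tell in general which strategies become best replies on the way.

## References

[1] Abernethy, J., Lazarsfeld, J., Wibisono, A. (2026): Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

[2] Andrade, G. P., Frongillo, R., Piliouras, G. (2022): No-regret learning in games is Turing complete. arXiv:2202.11871.

[3] Asarin, E., Maler, O. (1998): Achilles and the Tortoise climbing up the arithmetical hierarchy. *J. Comput. System Sci.* **57**, 389–398.

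[4] Aubin, J.-P., Cellina, A. (1984): *Differential Inclusions.* Springer.

[5] Biggar, O., Papadimitriou, C. (2026): Computing stable limit cycles of learning in games. arXiv:2602.11315.

[6] Boarotto, F., Sigalotti, M. (2019): Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. *Ann. Inst. H. Poincaré C* **36**. arXiv:1705.10055.

[7] Brown, G. W. (1951): Iterative solution of games by fictitious play. In: *Activity Analysis of Production and Allocation*, 374–376. Wiley.

[8] Daskalakis, C., Pan, Q. (2014): A counter-example to Karlin's strong conjecture for fictitious play. arXiv:1412.4840.

[9] Gamarnik, D., Katz, D. (2010): Stability of Skorokhod problem is undecidable. arXiv:1007.1694.

[10] Gaunersdorfer, A., Hofbauer, J. (1995): Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.* **11**, 279–303.

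[11] Gilboa, I., Matsui, A. (1991): Social stability and equilibrium. *Econometrica* **59**, 859–867.

[12] Hofbauer, J. (1995): Stability for the best response dynamics. Preprint, cited after [13].

[13] Hofbauer, J. (2000): From Nash and Brown to Maynard Smith: Equilibria, dynamics, and ESS. *Selection* **1**, 81–88.

[14] Hofbauer, J., Sandholm, W. H. (2009): Stable games and their dynamics. *J. Econ. Theory* **144**, 1665–1693.

[15] Hofbauer, J., Sigmund, K. (1998): *Evolutionary Games and Population Dynamics.* Cambridge University Press.

[16] Minsky, M. (1967): *Computation: Finite and Infinite Machines.* Prentice-Hall.

[17] Sandholm, W. H. (2010): Local stability under evolutionary game dynamics. *Theoretical Economics* **5**, 27–50.

[18] Siegelmann, H. T., Sontag, E. D. (1995): On the computational power of neural nets. *J. Comput. System Sci.* **50**, 132–150.

[19] Sparrow, C., van Strien, S., Harris, C. (2008): Fictitious play in 3×3 games: the transition between periodic and chaotic behaviour. *Games Econ. Behav.* **63**, 259–291.
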